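# PAC-Bayesian Learning without the Logarithmic Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

The general PAC-Bayes theorem of Germain et al. (2009) requires its convex function to be chosen before the data are seen, and its kl form carries an additive term of order $\ln m$ for $m$ examples. We prove a bound that holds for all convex functions at once and replaces this term by one with no dependence on $m$. For upper bounds on a Gibbs risk that stays away from one, the new term is an absolute constant, whatever the complexity of the posterior. The proof replaces Markov's inequality by a maximal inequality for mixtures of i.i.d. likelihood ratios.

## 1. Introduction

A risk bound tells a learner both what to optimize on a sample of $m$ examples and what can be guaranteed afterwards. Germain et al. (2009) derived the standard PAC-Bayes bounds from one theorem indexed by a convex function. Two of its cases stand out. The bound of Catoni (2007) charges only $\mathrm{KL}(Q\|P)+\ln(1/\delta)$, but has a parameter that must be fixed in advance. The kl bound (Seeger, 2002; Langford, 2005) tunes this parameter on the data, at the price of an additive term that Maurer (2004) reduced to $\ln(2\sqrt m)$.

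Langford (2002, Problem 6.1.2) and Maurer (2004) asked whether such a term is needed. It can be made smaller if the KL divergence is multiplied by a factor larger than one (see Maurer, 2004), but it persists in recent bounds that keep the factor one (Jang et al., 2023; Rodríguez-Gálvez et al., 2024). Foong et al. (2021) showed that the kl bound with this term deleted is a lower limit for the distribution-free bounds that the general theorem can give. They left open whether this limit is a valid bound.

In this paper, we reach the limit up to an additive absolute constant, for every posterior whose risk is at most $1/2$ (or at most any other fixed number below one). The KL divergence is unrestricted and keeps the factor one. For arbitrary risks, and for lower bounds, the constant is joined by the logarithm of a ratio of empirical and true probabilities. Our constant is large and we do not compute it. The result settles the dependence on $m$, but does not improve numerical certificates at usual sample sizes.

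## 2. PAC-Bayesian Theory without the Logarithm

We consider binary classification with a sample $S=(z_1,\dots,z_m)$ of labelled examples drawn independently from a distribution $D$ on a space $\mathcal Z$. A classifier $h\in\mathcal H$ has risk $R(h)$ and empirical risk $R_S(h)$. Their averages under a posterior $Q$ are the Gibbs risks $R(G_Q)$ and $R_S(G_Q)$. Functions of $(h,z)$ are assumed jointly measurable. With the convention $0/0=1$, let

$$\mathrm{kl}(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},\qquad d_\infty(q,p)=\ln\max\Big\{\frac qp,\frac{1-q}{1-p}\Big\}.$$

**Theorem 2.1.** *There is an absolute constant $c$ such that, for any $D$, any $\mathcal H$, any prior $P$ on $\mathcal H$, any $m$, and any $\delta\in(0,1]$, with probability at least $1-\delta$ every $Q$ satisfies*

$$m\,\mathrm{kl}\big(R_S(G_Q),R(G_Q)\big)\le \mathrm{KL}(Q\|P)+\ln\frac1\delta+c\Big(1+d_\infty\big(R_S(G_Q),R(G_Q)\big)\Big).$$

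The following inequality, proved in Section 4, takes the place of Markov's inequality.

**Theorem 2.2.** *There is an absolute constant $c_0$ with the following property. Let $K\ge2$. For each $h$, let $f_h:\mathcal Z\to\mathbb R$ have mean zero under $D$, and let $\theta_h\ge0$ satisfy $0\le1+\theta_hf_h\le K$. Then, for every $t>0$,*

$$\Pr_{S\sim D^m}\Big(\sup_{\theta>0}\ \mathop{\mathbf E}_{h\sim P}\ 1\{\theta\le\theta_h\}\prod_{i=1}^m\big(1+\theta f_h(z_i)\big)>t\Big)\le\frac{K^{c_0}}t .$$

*Proof of Theorem 2.1.* Let $E_h^1$ be the set on which $h$ errs, and $E_h^0$ its complement. For a set $E$ with $\pi=D(E)<1$ and for $\alpha>0$, put

$$L_{E,\alpha}=1+(\alpha-1)\frac{1_E-\pi}{1-\pi}.$$

This density equals $\alpha$ on $E$. For $\iota\in\{0,1\}$, let $W^\iota_K(\alpha)$ be the $P$-integral of $\prod_iL_{E_h^\iota,\alpha}(z_i)$ over those $h$ for which the density is defined and both of its values lie in $[0,K]$.

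Apply Theorem 2.2 for both values of $\iota$, both signs of $\alpha-1$, and $K=4,8,16,\dots$. Also apply Markov's inequality, using $\mathbf E_Se^{m\,\mathrm{kl}(R_S(h),R(h))}\le m+1$. With probability at least $1-\delta$, for all these $K$ and all $\alpha\neq1$,

$$W_K^\iota(\alpha)\le\frac{4K^{c_0+1}}\delta,\qquad \mathop{\mathbf E}_{h\sim P}e^{m\,\mathrm{kl}(R_S(h),R(h))}\le\frac{2(m+1)}\delta.\tag{1}$$

Fix $Q$, and write $q=R_S(G_Q)$ and $p=R(G_Q)$. Given $\alpha_0,\alpha_1>0$, let $g_h$ equal $\alpha_\iota$ on $E_h^\iota$, and let $Z_h=\mathbf E_Dg_h$. The change of measure inequality gives

$$m\big[q\ln\alpha_1+(1-q)\ln\alpha_0+1-p\alpha_1-(1-p)\alpha_0\big]-\mathrm{KL}(Q\|P)\le\ln\mathop{\mathbf E}_{h\sim P}e^{-m(Z_h-1-\ln Z_h)}\prod_i\frac{g_h(z_i)}{Z_h}.\tag{2}$$

If $Z_h\notin[1/2,2]$, the integrand is at most $e^{-0.19m}e^{m\,\mathrm{kl}(R_S(h),R(h))}$. By (1), these $h$ contribute $O(1/\delta)$.

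If $Z_h\in[1/2,2]$, then $Z_h-1-\ln Z_h\ge(\ln Z_h)^2/3$. Choose $\iota$ so that $E=E_h^\iota$ has probability at most $1/2$ under the density $g_h/Z_h=L_{E,\alpha_\iota/Z_h}$. Multiplying the parameter by $1+y$, where $|y|\le1/(2\sqrt m)$, multiplies the $i$th factor by $1+yc_i$ with $|c_i|\le1$. By Jensen's inequality, the average of $\prod_i(1+yc_i)$ over these $y$ is at least $e^{-1/4}$.

The perturbed densities take values in $[0,K]$, where $K$ is the least power of two that is at least $3\max\{1,\alpha_0,\alpha_1\}$. Substitute $e^t=(1+y)/Z_h$, so that $m(\ln Z_h)^2\ge mt^2/2-1$. These $h$ then contribute at most an absolute constant times

$$\sum_\iota\int\sqrt m\,e^{-mt^2/6}\,W_K^\iota(\alpha_\iota e^t)\,dt=O\big(K^{c_0+1}/\delta\big).$$

For $0<p<1$, let $(\alpha_1,\alpha_0)$ tend to $(q/p,(1-q)/(1-p))$ in (2). For $p\in\{0,1\}$, either $q=p$ or $d_\infty(q,p)=\infty$, and there is nothing to prove. □

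The convex function of Germain et al. (2009) can now be selected after seeing the sample. As in Bégin et al. (2016), let

$$\mathcal I_{\mathcal D}=\sup_r\mathop{\mathbf E}_{k\sim\mathrm{Bin}(m,r)}e^{m\mathcal D(k/m,r)}.$$

We continue to write $q=R_S(G_Q)$ and $p=R(G_Q)$.

**Corollary 2.1.** *With probability at least $1-\delta$, for all $Q$ and all convex $\mathcal D:[0,1]^2\to\mathbb R$ simultaneously,*

$$m\,\mathcal D(q,p)\le\mathrm{KL}(Q\|P)+\ln\frac{\mathcal I_{\mathcal D}}\delta+c\,\big(1+d_\infty(q,p)\big).$$

*Proof.* We use the comparison of Foong et al. (2021). By Jensen's inequality and change of measure, $m\mathcal D(q,p)\le\mathbf E_{k\sim\mathrm{Bin}(m,q)}\,m\mathcal D(k/m,p)\le m\,\mathrm{kl}(q,p)+\ln\mathcal I_{\mathcal D}$. □

For upper bounds on the risk, $d_\infty$ can be absorbed.

**Corollary 2.2.** *With probability at least $1-\delta$, for all $Q$,*

$$\begin{aligned}m\,\mathrm{kl}(q,p)&\le\mathrm{KL}(Q\|P)+\ln\tfrac1\delta+2c&&\text{if }q\le p\le\tfrac12,\\ (m-2c)\,\mathrm{kl}(q,p)&\le\mathrm{KL}(Q\|P)+\ln\tfrac1\delta+2c&&\text{if }q\le p\text{ and }q\le\tfrac12.\end{aligned}$$

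*Proof.* In the first case $d_\infty\le\ln2$. In the second, $\mathrm{kl}\ge d_\infty/2-1/e$, so $d_\infty\le2\,\mathrm{kl}+1$. The case $q<p=1$ almost surely occurs for no $Q\ll P$. □

The first inequality is optimal up to the value of the constant. A single classifier with $(1-p)^m$ slightly above $\delta$ has $q=0$ with probability above $\delta$, and then $m\,\mathrm{kl}(q,p)$ is arbitrarily close to $\ln(1/\delta)$. Hence $2c$ cannot be replaced by a negative number.

## 3. Specialization to Linear Classifiers

Let the prior and posterior be Gaussians with identity covariance, centered on weight vectors $\mathbf w_p$ and $\mathbf w$. Their KL divergence is $\frac12\|\mathbf w-\mathbf w_p\|^2$, and the linear classifier $h_{\mathbf w}$ has at most twice the Gibbs risk (Langford, 2005; Germain et al., 2009).

Let $m>2c$. By Corollary 2.2, with probability at least $1-\delta$, every $\mathbf w$ with empirical Gibbs risk $q_{\mathbf w}\le1/2$ satisfies

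$$R(h_{\mathbf w})\le2\sup\Big\{p:\ \mathrm{kl}(q_{\mathbf w},p)\le\frac{\frac12\|\mathbf w-\mathbf w_p\|^2+\ln\frac1\delta+2c}{m-2c}\Big\}.$$

Germain et al. (2009, Proposition 2.1) show that inverting kl amounts to optimizing Catoni's parameter $C$. Their objective $Cmq_{\mathbf w}+\frac12\|\mathbf w-\mathbf w_p\|^2$ can thus be tuned over all $C>0$ at the cost of a constant number of examples and a constant factor in $\delta$.

## 4. Proof of the Maximal Inequality

As $\theta$ decreases, the mixture in Theorem 2.2 evolves by resampling the examples. We write a bounded part of it as the potential of a source. Two negatively correlated hypotheses are seldom likely on the same sample, and this will show that every small part of the source has small energy after a suitable delay. An iteration then bounds the potential.

Several ideas come from elsewhere. Truncating a density by a potential, and following the time-reversed process, appear in work on maximal inequalities (Spector & Stockdale, 2026) and on Talagrand's convolution conjecture (Eldan & Lee, 2018; Chen, 2025), respectively. The treatment of negative correlations is in the spirit of the positivity principle of Talagrand (2003). The iteration is modelled on De Giorgi (1957), and the use of independent copies on Stein (1961). For the related heat maximal operator on $\mathbb R^n$, Spector and Stockdale (2026) and Wang et al. (2026) obtain weak-type constants $O(\ln n)$ and $O(\ln\ln n)$. We do not use those results.

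Throughout, $A\lesssim B$ means $A\le K^{C}B$ for an absolute constant $C$. We assume $m\ge2$, since for $m=1$ the mixture is at most $K$.

### 4.1. The mixture and its source

We may assume that $\mathcal H$ and $\mathcal Z$ are finite, that $P$, $D$ and $\theta_h$ are positive, and that $1+\theta_hf_h>0$. Indeed, by left continuity it suffices to treat a finite set of values of $\theta$. Round $\theta_h$ down to this set, discarding $h$ if that is impossible. Then replace $f$ by its conditional expectations on finite product partitions that refine the level sets of $\theta_h$, and shrink it slightly. The assumptions are preserved, and the mixtures converge in $L^1(D^m)$.

From now on $x,y$ denote points of $\mathcal Z^m$, and $\mathbf E$ integrates over $x\sim D^m$. The point $x^{i,z}$ is $x$ with coordinate $i$ replaced by $z$. Allow the weights $P(h)$ to have any total $\varepsilon$. For $s\ge s_h=-\ln\theta_h$, put

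$$L_{h,s}=1+e^{-s}f_h,\qquad D_{h,s}=L_{h,s}D,\qquad M_h(s,x)=P(h)\prod_iL_{h,s}(x_i).$$

Set $M_h=0$ for $s<s_h$, and let $u=\sum_hM_h$.

**Proposition 4.1.** *There is an absolute constant $C$ such that, if $\varepsilon\le K^{-C}$, then $\Pr(\sup_su(s,x)>4)\le1/2$.*

This implies Theorem 2.2. Scale the weights to total $4/t$, and take $n=\lfloor tK^{-C}/4\rfloor$ copies of the problem on the $n$ factors of $(\mathcal Z^n,D^n)$. The probability $\pi$ in Theorem 2.2 then satisfies $(1-\pi)^n\ge1/2$. Hence $\pi\le8K^C/t$, which is also true when $n=0$.

Let $X$ be the reversible Markov chain that resamples each coordinate from $D$ at rate one. Its semigroup is $T_t=e^{-tN}$, where $N=\sum_i(I-\mathbf E_i)$ has its spectrum in $\{0,1,\dots,m\}$. Its Dirichlet form is $\mathcal E(F)=\mathbf E[F\,NF]=\sum_i\mathbf E\operatorname{Var}_iF$. For $s\ge s_h$ we have $T_tM_h(s)=M_h(s+t)$.

Under $\mathbb P_h$, start this chain at time $s_h$ from $D_{h,s_h}^m$, so that $X_s\sim D_{h,s}^m$. Backward in time, its coordinates are independent, and $x_i$ jumps to $z$ at rate $D_{h,s}(z)/L_{h,s}(x_i)\ge D_{h,s}(z)/K$. The backward generator $\mathcal B$ satisfies

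$$(\partial_s+N)(M_hF)=M_h(\partial_s-\mathcal B)F.\tag{3}$$

Put $\mathbb P=\sum_hP(h)\mathbb P_h$, and write $\mathbb P[\cdot]$ for integrals.

A *source* is a family of finite nonnegative measures $\nu(ds,x)$ on $\mathbb R$. Its mass and its potential are

$$|\nu|=\mathbf E\,\nu(\mathbb R,x),\qquad U\nu(\sigma)=\int_{s\le\sigma}T_{\sigma-s}\,\nu(ds).$$

We call $\sigma-s$ the *age* of a contribution to this integral.

**Lemma 4.1.** *There are functions $\beta_h(s,x)\in[0,1]$ and a bounded randomized stopping time $\tau\ge s_h$ with the following properties, where $\gamma_h=(2\beta_h-1)_+^2$.*

*(a) $\mathbb P_h(\tau>s\mid X_s)=\gamma_h(s,X_s)$, and $\beta_h\le1/8$ wherever $u\le4$.*

*(b) Let $\nu$ be the law of $(\tau,X_\tau)$ under $\mathbb P$, written as a density in $x$ with respect to $D^m$. Then $v=U\nu$ is at most $20$, and is at least $3$ wherever $u>4$.*

*(c) With $z\sim D_{h,s}$, define*

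$$\Gamma=\sum_i\mathbf E_z\big(\beta_h(s,x)-\beta_h(s,x^{i,z})\big)^2,\qquad g^2=\sum_i\mathbf E_z\Big(1-\frac{\gamma_h(s,x^{i,z})}{\gamma_h(s,x)}\Big)_+^2,$$

*with $g=0$ where $\gamma_h=0$. Let $n_{\downarrow}$ count the downcrossings of $[1/8,1/4]$ by $\beta_h(s,X_s)$. Then*

$$\Xi=n_\downarrow+\int_{s_h}^\infty\Gamma(s,X_s)\,ds+\int_{s_h}^\tau g^2(s,X_s)\,ds$$

*satisfies $\mathbb P_h[\Xi^{10}]\lesssim1$.*

*Proof.* Let $\eta=\frac18\min\{1,\inf M_h\}>0$, the infimum being over $h$, $x$ and $s\ge s_h$. Choose a convex $C^1$ function $\Phi$, positive on $(0,\infty)$, with $\Phi(0)=0$, $\Phi'\le1$ and

$$(t-5)_+\le\Phi(t)\le(t-4)_++\eta.$$

Between start times, $\kappa=-(\partial_s+N)\Phi(u)/\Phi(u)$ is nonnegative by convexity. Solve $(\partial_s-\mathcal B)\beta_h=-\kappa\beta_h$, taking for $\beta_h(s_h)$ the ratio of the jumps of $\Phi(u)$ and $u$ at $s_h$. By (3), $\sum_hM_h\beta_h=\Phi(u)$. In particular, $\beta_h\le1/8$ where $u\le4$, which covers all large times.

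Drop the index $h$, and let primes denote values at $x^{i,z}$. Convexity and the lower bound on the backward rates give

$$(\mathcal B-\partial_s)\beta^2\ge\Gamma/K,\qquad (\mathcal B-\partial_s)\gamma\ge K^{-1}\sum_i\mathbf E_z\big(\sqrt\gamma-\sqrt{\gamma'}\big)^2\ge\frac{\gamma g^2}{4K}.\tag{4}$$

For $a>0$, keep the chain alive initially with probability $(\gamma+a)/(1+a)$, and kill it at rate $(\mathcal B-\partial_s)\gamma/(\gamma+a)$. By (3), its survival probability given $X_s$ is $(\gamma+a)/(1+a)$. The survival function given the whole path decreases as $a\downarrow0$. Its limit defines $\tau$ and proves (a).

It follows that $v=\sum_hM_h(1-\gamma_h)$. Since $1-\beta\le1-\gamma\le4(1-\beta)$, part (b) follows from the bounds on $u-\Phi(u)$.

Backward in time, $1-\beta$ is a nonnegative supermartingale. Each further backward passage of $\beta$ from $1/4$ to $1/8$ therefore has conditional probability at most $6/7$, so $n_\downarrow$ has geometric tails. By (4), $\mathbb P_h[\int_{s_h}^s\Gamma\mid X_s]\le K$, and the Markov property gives $\mathbb P_h[(\int\Gamma)^n]\le n!K^n$. Finally, (4) shows that the limiting killing rate is at least $g^2/(4K)$. Thus $\int^\tau g^2/(4K)$ is stochastically dominated by a standard exponential variable. □

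For a set $\mathcal A$ of pairs $(s,y)$, write $\nu_{\mathcal A}=1_{\mathcal A}\nu$ and $F_{\mathcal A}=\nu_{\mathcal A}(\mathbb R,\cdot)$. Note that $|\nu|=\varepsilon$.

### 4.2. Three lemmas on potentials

For $j\ge0$, let $r_j=2^{-j}$. Put $J_r=(I+rN)^{-1}$. Then $J_r^n=\int k_n(t)T_t\,dt$, where $k_n$ is the Gamma density of shape $n$ and scale $r$. For $n\le22$, we have $J_r^n\lesssim J_{2r}$ on nonnegative functions.

The *energy* of two sources is $\langle\nu_1,\nu_2\rangle=\iint\mathbf E[\nu_1(ds)\,T_{|s-s'|}\nu_2(ds')]$. Let $\hat\nu_1(\omega,\lambda)$ be the Fourier transform in $s$ of the projection of $\nu_1$ on the eigenspace $N=\lambda$. Then

$$\langle\nu_1,\nu_1\rangle=|\nu_1|^2+\frac1\pi\sum_{\lambda\ge1}\int\frac{\lambda\,\|\hat\nu_1\|_2^2}{\lambda^2+\omega^2}\,d\omega=|\nu_1|^2+2\int\mathcal E(U\nu_1(\sigma))\,d\sigma.\tag{5}$$

The form is positive semidefinite. By its definition, $\int\mathbf E[U\nu_1(s)\,\nu_2(ds)]\le\langle\nu_1,\nu_2\rangle$, and $\langle\nu_1,\nu_1\rangle\le40|\nu_1|$ if $U\nu_1\le20$.

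For a potential $w$, put

$$V_rw(\sigma)=\frac2r\int_{r/2}^rT_tw(\sigma-t)\,dt,$$

and define $V'_r$ in the same way with $T_{t-r/4}$ in place of $T_t$. The operator $V_r$ weights ages by a nondecreasing function that is $0$ below $r/2$ and $1$ above $r$. In particular, $V_rw(\sigma)\ge T_rw(\sigma-r)$.

Let $\mathbf E_x$ refer to the chain started at $X_0=x$, and let $e_j$ be an independent exponential time of mean $2r_j$. Define

$$\begin{aligned}\mathcal S[w](x)^2={}&\sup_\sigma|V_1w(\sigma,x)-\mathbf EV_1w(\sigma)|^2+\sum_j\mathbf E_x\sup_\sigma|V_{r_j}w(\sigma,X_{e_j})-V_{r_j}w(\sigma,x)|^2\\&+\sum_j\mathbf E_x\sup_\sigma|V'_{r_j}w(\sigma,X_{r_j/4})-V'_{r_j}w(\sigma,x)|^2.\end{aligned}$$

**Lemma 4.2.** *If $w=U\nu_1\le20$, then $\mathbf E\,\mathcal S[w]^2\lesssim|\nu_1|$.*

*Proof.* By Cauchy–Schwarz,

$$\sup_\sigma|Y(\sigma)|^2\lesssim r^{-1}\int|\hat Y(\omega)|^2\big(|r\omega|^{1/2}+|r\omega|^{3/2}\big)d\omega.$$

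The multipliers of $V_r$ and $V'_r$ are $\lesssim(1+|r\omega|)^{-1}$. Also, $\mathbf E\,\mathbf E_x|F(X_t)-F(x)|^2\le2t\,\mathcal E(F)$, and $\operatorname{Var}F\le\mathcal E(F)$. The sum over $j$ of $(|r_j\omega|^{1/2}+|r_j\omega|^{3/2})(1+|r_j\omega|)^{-2}$ is bounded. Hence $\mathbf E\,\mathcal S[w]^2\lesssim\int\mathcal E(w(\sigma))\,d\sigma$, and (5) applies. □

We shall twice use a consequence of the strong Markov property and of $v\le20$.

**(H)** The contribution to $v(\sigma,x)$ of the source points $(\sigma-t,y)$ with $(t,y)$ in a given set is at most $20$ times the probability that $(t,X_t)$, started from $(0,x)$, visits that set.

**Lemma 4.3.** *Given sets $B_j\subset\mathcal Z^m$ and $d>0$, put*

$$\rho(y)=2\max\Big\{r_j:\ \sum_{l\le j}J_{2r_l}1_{B_l}(y)>d\Big\},\qquad\max\emptyset=0.$$

*Then $\sum_{l:\,r_l\ge\rho(y)}J_{2r_l}1_{B_l}(y)\le d$. Moreover, the source points $(s,y)$ of age $t_0\le t<2\rho(y)$ contribute to $v(\sigma,x)$ at most*

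$$\frac{150}d\sum_{l:\,4r_l\ge t_0}J_{2r_l}1_{B_l}(x).$$

*Proof.* The first claim follows from the definition. The process $\sum_{4r_l\ge t_0}e^{-t/(2r_l)}J_{2r_l}1_{B_l}(X_t)$ is a nonnegative supermartingale. It exceeds $e^{-2}d$ whenever $t_0\le t<2\rho(X_t)$. Apply its maximal inequality and (H). □

Let $\rho_0$ be the function of Lemma 4.3 for

$$B_j=\{x:\ \sup_\sigma V_{r_j}v(\sigma,x)>3/2\},\qquad d=3000.$$

By Lemma 4.1(b),

$$x\notin B_j\quad\Longrightarrow\quad T_{r_j}1\{u(s,\cdot)>4\}(x)\le\tfrac12\ \text{ for every }s.\tag{6}$$

Now let $\mathcal A\supset\mathcal A_0\supset\mathcal A_1\supset\cdots$, with $\mu=|\nu_{\mathcal A}|\in(0,1/e]$. Let $\varphi_r$ be the Cauchy density of scale $r$. Convolving in the time variable, define functions of $(\zeta,x)\in\mathbb R\times\mathcal Z^m$ by

$$n_j=\varphi_{r_j}*J_{r_j}^{21}\nu,\qquad p_jn_j=\varphi_{r_j}*J_{r_j}^{21}\nu_{\mathcal A_j}.$$

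Thus $0\le p_j\le1$. For $b>0$, let $\Psi(t)=\ln(1+t/b)$.

**Lemma 4.4.** *With $z\sim D$, and primes denoting values at $x^{i,z}$,*

$$\sum_jr_j\sum_i\mathbf E\,\mathbf E_z\int(n_j+n_j')\Big(\sqrt{p_j}-\sqrt{p_j'}\Big)^2d\zeta\lesssim\mu\ln\frac1\mu,\tag{7}$$

$$\sum_j\Big[\mathbf E\Psi(J_{r_j}^{22}F_{\mathcal A_j})-\mathbf E\Psi(J_{r_j}^{21}F_{\mathcal A_j})\Big]\lesssim\frac\mu b.\tag{8}$$

*Moreover, for every $F\ge0$,*

$$r\,\mathcal E(\Psi(J_rF))\le\mathbf E\Psi(J_rF)-\mathbf E\Psi(F).\tag{9}$$

*Proof.* We have $F-J_rF=rNJ_rF$. The tangent inequality for $\Psi$ at $J_rF$, together with $(a-a')^2/(aa')\ge\ln^2(a/a')$, gives (9).

For $r'\le r$, we have $J_r=\big(\frac{r'}rI+(1-\frac{r'}r)J_r\big)J_{r'}$. Also, a Gamma variable of shape $n$ is the product of independent $\mathrm{Beta}(n,1)$ and $\mathrm{Gamma}(n+1)$ variables. Consequently, $J_{r_j}^n$ is a mixture over $l\ge1$ of Markov operators composed with $J_{r_{j+l}}^{n+1}$. The weights $q_l\le2^{1-l}$ do not depend on $j$.

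Let $H_j(\mathcal A_j)=\mathbf E\int n_jp_j\ln p_j\,d\zeta$, and define $H_j$ likewise on other subsets of $\mathcal A$. It takes values in $[-\mu\ln(1/\mu),0]$. Enlarging the set increases it by at most the added mass.

Apply the tangent inequality for the jointly convex function $(a,n)\mapsto a\ln(a/n)$ to the last factor $J_{r_j}$, and use $p\ln(p/p')-p+p'\ge(\sqrt p-\sqrt{p'})^2$. Half of the $j$th term of (7) is then at most the decrease of relative entropy caused by that factor. By the mixture representation and data processing, this decrease is at most

$$\sum_lq_l\big[H_{j+l}(\mathcal A_j)-H_j(\mathcal A_j)\big].$$

For fixed $l$, shifting the index bounds every partial sum of the brackets over $j$ by $l\mu+l\mu\ln(1/\mu)$. This proves (7).

The same summation proves (8), now with the functional $-\mathbf E\Psi(J_{r_j}^{22}F_{\mathcal A_j})$. It lies in $[-\mu/b,0]$ and decreases when the set grows. □

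### 4.3. Dependence on one example

The next lemma says that the smoothed source depends on each example almost as a nonnegative combination of the densities $L_{h,\sigma}$. Let $M_h^{(i)}$ be $M_h$ with its $i$th factor omitted.

**Lemma 4.5.** *Suppose that $\rho_0(y)\le r_j$ on $\mathcal A_j$. There are functions $\tilde n_j(\zeta,x)\ge0$ and*

$$n_{j,i}(\zeta,x)=\sum_h\int w_{j,i}(h,\sigma,\zeta,x)\,L_{h,\sigma}(x_i)\,d\sigma,$$

*where $w_{j,i}\ge0$ does not depend on $x_i$, such that*

*(a) $\displaystyle\sum_j\mathbf E\int|\tilde n_j-p_jn_j|\,d\zeta\lesssim\mu^{9/10}$;*

*(b) $\displaystyle\sum_jr_j\sum_i\mathbf E\int\big(\sqrt{\tilde n_j}-\sqrt{n_{j,i}}\big)^2d\zeta\lesssim\mu^{9/10}$;*

*(c) $\displaystyle\mathbf E\int n_{j,i}\,d\zeta\le\mu$ and $w_{j,i}\lesssim r_j^{-1}\varphi_{r_j}(\zeta-\sigma)M_h^{(i)}(\sigma,x)$.*

*Proof. Step 1: a summation rule.* Independently of $(h,X,\tau)$, take Gamma variables $a_j$ of shape $21$ and Cauchy variables $C_j$, both of scale $r_j$. Couple them so that the increments $a_j-a_{j+1}\ge0$ and $C_j-C_{j+1}$ are all independent. This is possible by the factorization of $J_r$ above and the stability of the Cauchy law.

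The observation $O_j=(\tau+C_j,X_{\tau+a_j})$ has density $n_j$ under $\mathbb P$, and

$$p_j(O_j)=\mathbb P\big((\tau,X_\tau)\in\mathcal A_j\mid O_j\big)\le\mathbb P\big((\tau,X_\tau)\in\mathcal A\mid O_0,\dots,O_j\big).$$

By Doob's inequality, $\sup_jp_j(O_j)$ has $L^{10/9}(\mathbb P)$ norm $\lesssim\mu^{9/10}$.

Let $a'_j$ be $a_j$ times an independent $\mathrm{Beta}(7/4,77/4)$ variable. Then $a'_j$ and $a_j-a'_j$ are independent Gamma variables of shapes $7/4$ and $77/4$. Given $a_j$, the density of $a'_j$ is

$$\lesssim t^{3/4}a_j^{-7/4}\,1\{t\le a_j\}.\tag{10}$$

The variables $\Lambda_j=(a_j/r_j+r_j/a_j)^2$ have bounded tenth moments. Call a sequence $Y_j\ge0$ *controlled* if averaging $Y_j$ over the Beta variable gives $\lesssim\Lambda_jc_j$, where $c_j\geq0$ depends only on $(h,X,\tau)$ and $\sum_jc_j\lesssim\Xi$. The inequalities of Hölder and Minkowski, with Lemma 4.1(c), give

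$$\sum_j\mathbb P[p_j(O_j)Y_j]\lesssim\mu^{9/10}\quad\text{for every controlled sequence.}\tag{11}$$

*Step 2: definitions.* Fix $h$, $\zeta$ and $r=r_j$. Put $\chi=\min\{1,(2-4\beta_h)_+\}$, so that $\gamma_h=0$ wherever $\chi>0$. Define

$$\alpha(\sigma,x)=\mathbb P_h\big[k_{7/4}(\sigma-\tau)\varphi_r(\zeta-\tau)\mid X_\sigma=x\big],$$

$$\tilde\alpha(\sigma,x)=\int_{s_h}^\sigma k_{77/4}(\sigma-\sigma')\,\mathbb P_h\big[(\chi^2\alpha)(\sigma',X_{\sigma'})\mid X_\sigma=x\big]d\sigma',$$

$$\tilde n_j=p_j\sum_h\int M_h\tilde\alpha\,d\sigma,\qquad w_{j,i}=M_h^{(i)}\Big(\mathop{\mathbf E}_{x_i\sim D_{h,\sigma}}\sqrt{p_j\tilde\alpha}\Big)^2.$$

With $1$ in place of $\chi$, the sum $\sum_h\int M_h\tilde\alpha\,d\sigma$ would equal $n_j$. Part (c) follows from Jensen's inequality and from

$$\tilde\alpha\le\sup_sk_{21}(\sigma-s)\varphi_r(\zeta-s)\lesssim r^{-1}\varphi_r(\zeta-\sigma).$$

*Step 3: proof of (a).* The $j$th term is at most $\mathbb P[p_j(O_j)\,1\{\beta_h>1/4\text{ at time }\tau+a'_j\}]$. The part on which $X_{\tau+a_j}\in B_j$ is at most

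$$\mathbb P\big[1_{\mathcal A_j}(\tau,X_\tau)\,J_{r_j}^{21}1_{B_j}(X_\tau)\big].$$

These terms sum to $\lesssim\mu$ by the definition of $\rho_0$.

On the remaining part, (6) shows that $\beta_h\le1/8$ at time $\tau+a_j+r_j$ with conditional probability at least $1/2$. That part is therefore at most $2\mathbb P[p_j(O_j)Y_j]$, where $Y_j$ counts the downcrossings completed in $[\tau+a'_j,\tau+a_j+r_j]$. By (10), a downcrossing completed at $\tau+t$ is counted with conditional probability $\lesssim\Lambda_j\min\{t/r_j,r_j/t\}^{3/4}$. So $Y_j$ is controlled, and (11) gives (a).

*Step 4: differences of $\alpha$.* Fix $\sigma>s_h$, and let $\psi(s)=k_{7/4}(\sigma-s)\varphi_r(\zeta-s)$. By Lemma 4.1(a),

$$\alpha(\sigma,y)=\psi(s_h)+\int_{s_h}^\sigma\psi'(s)\,\mathbb P_h[\gamma_h(s,X_s)\mid X_\sigma=y]\,ds.$$

For $y'=y^{i,z}$, run backward paths $X,X'$ from $y,y'$ that agree outside coordinate $i$ and are independent in it. Then $|\alpha(y)-\alpha(y')|\le I_i(y,y')+I_i(y',y)$, where

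$$I_i(y,y')=\int_{s_h}^\sigma|\psi'(s)|\,\mathbb P_h\big[(\gamma_h(s,X_s)-\gamma_h(s,X'_s))_+\big]ds.$$

If $z\sim D_{h,\sigma}$, then coordinate $i$ of $X'_s$ has law $D_{h,s}$ and is independent of $X$. Minkowski's inequality and Lemma 4.1(a) thus give

$$\sum_i\mathbf E_zI_i(y,y^{i,z})^2\le\mathbb P_h\Big[\int_{s_h}^{\tau\wedge\sigma}|\psi'(s)|\,g(s,X_s)\,ds\ \Big|\ X_\sigma=y\Big]^2.$$

If $\chi(\sigma,y)>0$, then $\tau<\sigma$ almost surely under this conditioning. By Cauchy–Schwarz, the right side is at most $\alpha(y)\,\mathbb P_h[\psi(\tau)G^2\mid X_\sigma=y]$, where

$$G=\frac1{\psi(\tau)}\int_{s_h}^\tau|\psi'(s)|\,g(s,X_s)\,ds.$$

Since $\chi$ is $4$-Lipschitz in $\beta_h$, we have

$$\big((\chi\sqrt\alpha)(y)-(\chi\sqrt\alpha)(y')\big)^2\le A_i(y,y')+A_i(y',y),$$

$$A_i(y,y')=32\big(\beta_h(y)-\beta_h(y')\big)^2\alpha(y)+4\cdot1\{\chi(y)>0\}\frac{I_i(y,y')^2}{\alpha(y)}.$$

Therefore

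$$\sum_i\mathbf E_zA_i(y,y^{i,z})\lesssim\mathbb P_h\big[1\{\tau<\sigma\}\,\psi(\tau)\big(\Gamma(\sigma,y)+G^2\big)\mid X_\sigma=y\big].\tag{12}$$

*Step 5: proof of (b).* By the triangle inequality in $L^2$, the sum over $i$ in (b) is at most

$$\sum_i\sum_hP(h)\iint\mathbf E_{x,z}\Big(\sqrt{p_j\tilde\alpha}-\sqrt{p_j'\tilde\alpha'}\Big)^2d\sigma\,d\zeta.$$

Here $x\sim D_{h,\sigma}^m$, $z\sim D_{h,\sigma}$, and primes denote values at $x^{i,z}$. The square is at most

$$2\Big(\sqrt{p_j}-\sqrt{p_j'}\Big)^2(\tilde\alpha+\tilde\alpha')+2\min\{p_j,p_j'\}\Big(\sqrt{\tilde\alpha}-\sqrt{\tilde\alpha'}\Big)^2.$$

The first term is handled by (7), because $L_{h,\sigma}\le K$.

For the second, use the backward coupling of Step 4 in the definition of $\tilde\alpha$. It bounds $(\sqrt{\tilde\alpha}-\sqrt{\tilde\alpha'})^2$ by the integral against $k_{77/4}$ of the expectation of $A_i(X_{\sigma'},X'_{\sigma'})+A_i(X'_{\sigma'},X_{\sigma'})$. The pair $(x,x^{i,z})$ is exchangeable, so we may keep only the first summand, with weight $p_j(x)$, at the cost of a factor two. By (12), the contribution to (b) is

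$$\lesssim\sum_j\mathbb P\big[p_j(O_j)\,r_j(\Gamma+G^2)\big],$$

where $\Gamma$ and $G$ are evaluated along the path at $\sigma=\tau+a'_j$ and $\zeta=\tau+C_j$.

It remains to show that both sequences are controlled. By (10), averaging $r_j\Gamma$ over the Beta variable gives

$$\lesssim\Lambda_j\int_0^\infty\min\{t/r_j,r_j/t\}^{3/4}\,\Gamma(\tau+t,X_{\tau+t})\,dt,$$

as required. For $G$, the explicit densities give, for $t>0$,

$$\frac{|\psi'(\tau-t)|}{\psi(\tau)}\lesssim\frac1r\Big(1+\frac r{a'_j}\Big)^{3/4}\Big(\frac tr\Big)^{-1/4}e^{-t/(2r)}.$$

By Cauchy–Schwarz,

$$rG^2\lesssim\Big(1+\frac r{a'_j}\Big)^{3/2}\int_0^{\tau-s_h}\Big(\frac tr\Big)^{1/4}e^{-t/(2r)}g^2(\tau-t,X_{\tau-t})\,dt.$$

By (10), the first factor averages to $\lesssim\Lambda_j$. The integrals sum over $j$ to $\lesssim\Xi$. Now (11) proves (b). □

### 4.4. The energy of a delayed source

Fix $\mathcal A$ with mass $\mu\in(0,1/e]$, and set $b=\mu^{2/5}$. Let $\rho_1$ be the function of Lemma 4.3 for

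$$B'_j=\{J_{r_j}^{22}F_{\mathcal A}>b\},\qquad d=b.$$

Put $\rho=\max\{\rho_0,\rho_1\}$ and $\mathcal A_j=\{(s,y)\in\mathcal A:\rho(y)\le r_j\}$. Let $\Theta$ be uniform on $[1,2]$. The *delayed source* $\nu^+$ is obtained by running the chain from each point $(s,y)$ of $\nu_{\mathcal A_0}$ until time $s+\Theta\rho(y)$. Thus $|\nu^+|\le\mu$ and $U\nu^+\le U\nu_{\mathcal A}\le20$.

**Lemma 4.6.** $\langle\nu^+,\nu^+\rangle\lesssim\mu^{13/10}$.

*Proof. Step 1: separating the scales.* For a function or measure $n$ on $\mathbb R$, put

$$\|n\|_{(r)}^2=\iint e^{-|s-s'|/r}\,n(ds)\,n(ds')\le\|n\|_1^2.$$

This is a Hilbert norm with Fourier weight $2r/(1+r^2\omega^2)$. Let $d_j(n)^2$ be the integral of $r_j^2\lambda\|\hat n\|_2^2$ over the shell $\{\lambda\ge1,\ 2^j\le\lambda+|\omega|<2^{j+1}\}$. With variances taken in the norm $\|\cdot\|_{(r_j)}$,

$$d_j(n)^2\lesssim\mathbf E\|n\|_{(r_j)}^2,\qquad d_j(n)^2\lesssim r_j\sum_i\mathbf E\operatorname{Var}_in.\tag{13}$$

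Let $\nu^l=\nu_{\mathcal A_l\setminus\mathcal A_{l+1}}$. Delaying it multiplies its transform by $\int_1^2e^{-\theta r_l(\lambda+\mathrm i\omega)}d\theta$. On shell $j$, we can therefore write $\hat\nu^+=\hat\nu_{\mathcal A_j}+\sum_le_{jl}\hat\nu^l$. Here $|e_{jl}|\lesssim r_l/r_j$ for $l\ge j$, and $|e_{jl}|\lesssim e^{-r_l\lambda}/(1+r_l|\omega|)$ for $l<j$. In both cases,

$$r_j^2\lambda|e_{jl}|^2\lesssim2^{-|j-l|}\,\frac{r_l}{1+r_l^2\omega^2}\,(1+r_l\lambda)^{-44}.$$

Let $n_j^*=J_{r_j}(p_jn_j)$. On shell $j$, the multiplier taking $\nu_{\mathcal A_j}$ to $n_j^*$ is bounded below. By (5), Cauchy–Schwarz in $l$, and the disjointness of the shells,

$$\langle\nu^+,\nu^+\rangle\lesssim\mu^2+\sum_jd_j(n_j^*)^2+\sum_l\mathbf E\|J_{r_l}^{22}\nu^l\|_{(r_l)}^2.\tag{14}$$

*Step 2: truncation.* For an interval $I$ of length $r$,

$$J_r^{22}\nu(I)\le\int\sup_{s\in I}k_{22}(\sigma-s)\,v(\sigma)\,d\sigma\lesssim1.\tag{15}$$

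Convolution with $\varphi_r$ preserves this bound. By reversibility and the definition of $\rho_1$,

$$\sum_j\mathbf E\big[1_{B'_j}J_{r_j}^{22}F_{\mathcal A_j}\big]\lesssim b\mu.\tag{16}$$

Split the last sum of (14) according to whether $x\in B'_l$. Outside $B'_l$ the total mass at $x$ is at most $b$, and on $B'_l$ we use (15) and (16). That sum is thus $\lesssim b\mu$.

Partition $\mathbb R$ into unit intervals $I$. Averaging over the offset, we may choose it so that

$$\sum_j\mathbb P\big((\tau,X_\tau)\in\mathcal A;\ \tau\text{ and }\tau+C_j\text{ lie in different intervals}\big)\lesssim\mu.\tag{17}$$

For $r\le1$ and signed $n_I$ supported in $I$, we have $\|\sum_In_I\|_{(r)}^2\lesssim\sum_I\|n_I\|_{(r)}^2$. Indeed, the kernel factors through the nearest endpoints of two intervals at distance $t$, so their inner product is at most $e^{-t/r}\|n_I\|_{(r)}\|n_{I'}\|_{(r)}$ in absolute value.

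For $n\ge0$, define

$$Z_I(n)=\int_In,\qquad\vartheta(Z)=\frac b{\max\{b,Z\}},\qquad\Pi_In=\vartheta(Z_I(n))\,n1_I,\qquad\Pi=\sum_I\Pi_I.$$

If $n,n'\geq0$ have masses $Z,Z'$ on $I$, then

$$\Pi_In-\Pi_In'=\vartheta(Z')(n-n')1_I+e,\qquad\|e\|_1\le\vartheta(Z')|Z-Z'|.\tag{18}$$

Taking $Z'\ge Z$ and using Cauchy–Schwarz, we obtain

$$\|\Pi_In-\Pi_In'\|_1^2\le16b\int_I\big(\sqrt n-\sqrt{n'}\big)^2\le16b\int_I|n-n'|.\tag{19}$$

Since $0\le n_j^*-\Pi n_j^*\le1_{B'_j}n_j^*$, equations (15) and (16) give $\sum_j\mathbf E\|n_j^*-\Pi n_j^*\|_{(r_j)}^2\lesssim b\mu$. Put $n^\circ_{j,i}=J_{r_j}n_{j,i}$. The operator $J_r$ contracts the $L^1$ and Hellinger distances. Use the first bound of (13) to replace $n_j^*$ by $\Pi J_{r_j}\tilde n_j$, and then the second. By (19) and Lemma 4.5(a,b),

$$\sum_jd_j(n_j^*)^2\lesssim b\mu^{9/10}+\sum_jr_j\sum_{i,I}\mathbf E\operatorname{Var}_i(\Pi_In^\circ_{j,i}).\tag{20}$$

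*Step 3: positivity.* Since resampling for a time $t$ sends $L_{h,\sigma}$ to $L_{h,\sigma+t}$, the function $n^\circ=n^\circ_{j,i}$ has the same form as $n_{j,i}$. Its weights $w$ still satisfy Lemma 4.5(c). Put

$$Z=Z_I(n^\circ),\qquad\bar Z=\mathbf E_iZ,\qquad c_{hh'}=\mathbf E_D[f_hf_{h'}].$$

The covariance of $L_{h,\sigma}$ and $L_{h',\sigma'}$ is $e^{-\sigma-\sigma'}c_{hh'}$. The weights are nonnegative and the kernel of the norm lies in $[0,1]$. Hence

$$\operatorname{Var}_i(n^\circ1_I)\le\operatorname{Var}_iZ+\mathcal N,\qquad\mathcal N=\sum_{h,h'}\int_{\zeta,\zeta'\in I}\int_{\sigma,\sigma'}w(h,\sigma,\zeta)\,w(h',\sigma',\zeta')\,e^{-\sigma-\sigma'}(c_{hh'})_-.$$

Applying (18) with $n'=\mathbf E_in^\circ$ gives

$$\operatorname{Var}_i(\Pi_In^\circ)\lesssim\vartheta(\bar Z)^2\big(\operatorname{Var}_iZ+\mathcal N\big).\tag{21}$$

Because $Z\le K\bar Z$, the first term is $\lesssim b^2\operatorname{Var}_i\Psi(Z)$. As a function of $\sqrt Z$, $\Psi$ is $b^{-1/2}$-Lipschitz. By Lemma 4.5(b), the first term therefore contributes to (20)

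$$\lesssim b\mu^{9/10}+b^2\sum_jr_j\sum_I\mathcal E\big(\Psi(J_{r_j}Z_I(\tilde n_j))\big).$$

Apply (9), and then replace $Z_I(\tilde n_j)$ by $J_{r_j}^{21}F_{\mathcal A_j\cap\{s\in I\}}$. The total $L^1$ error is $\lesssim\mu^{9/10}$ by Lemma 4.5(a) and (17), and $\Psi$ is $b^{-1}$-Lipschitz. By (8), applied in each interval, the whole contribution is $\lesssim b\mu^{9/10}$.

To bound $\mathcal N$, let $t=me^{-\sigma-\sigma'}(c_{hh'})_-$ and $t_j=4\ln(1/(r_j\mu))$. The terms with $t\le t_j$ total at most $t_j\bar Z^2/m$. Since $\vartheta(\bar Z)^2\bar Z^2\le b\bar Z$, they contribute to (20)

$$\lesssim\sum_jr_jt_j\,b\mu\lesssim b\mu\ln(1/\mu).$$

For the other terms, we use that the examples are identically distributed:

$$\mathbf E\big[M_h^{(i)}(\sigma)M_{h'}^{(i)}(\sigma')\big]\le P(h)P(h')\,e^{-t(m-1)/m}\le P(h)P(h')\,e^{-t/2}.$$

Insert the bound on $w$ from Lemma 4.5(c). The sum over $I$ of $\int_I\varphi_{r_j}(\zeta-\sigma)d\zeta\int_I\varphi_{r_j}(\zeta'-\sigma')d\zeta'$ is at most the probability that two independent Cauchy variables centered at $\sigma$ and $\sigma'$ differ by at most one. This probability is a function of $\sigma-\sigma'$ with integral $2$. Integration in $\sigma+\sigma'$ is integration against $dt/t$. After summing over $i$, these terms contribute

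$$\lesssim\sum_jr_j\cdot r_j^{-2}\int_{t_j}^\infty e^{-t/2}dt\lesssim\mu^2.$$

Altogether, $\langle\nu^+,\nu^+\rangle\lesssim b\mu^{9/10}=\mu^{13/10}$. □

### 4.5. The iteration

Let $W_{\mathcal A}(\sigma,x)$ be the part of $U\nu_{\mathcal A}(\sigma,x)$ in which a source point $(s,y)$ of age $t$ receives the weight $1\{t\le1\}\Pr(\Theta\rho_0(y)\le t)$. Below, $\sigma$ avoids the finitely many times $s_h$, which are the only possible atoms of our sources.

**Lemma 4.7.** *Let $\mu=|\nu_{\mathcal A}|\in(0,1/e]$. There is a set $\mathcal A'\subset\mathcal A$ with $|\nu_{\mathcal A'}|\lesssim\mu^{11/10}$ such that, for $x$ outside a set of probability $\lesssim\mu^{1/10}$,*

$$\sup_\sigma\big(W_{\mathcal A}(\sigma,x)-W_{\mathcal A'}(\sigma,x)\big)\lesssim\mu^{1/10}.$$

*Proof.* Put $\Delta=\mu^{1/10}$, $w=U\nu^+$, $\bar w=U\nu_{\mathcal A}$, and

$$\mathcal A'=\{(s,y)\in\mathcal A:\ w(s,y)>\Delta\}.$$

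By Cauchy–Schwarz for the energy, $\Delta|\nu_{\mathcal A'}|\le\big(40\,|\nu_{\mathcal A'}|\,\langle\nu^+,\nu^+\rangle\big)^{1/2}$. Lemma 4.6 gives the bound on the mass.

We keep the points $x$ that satisfy three conditions:

1. $\sup_rJ_rF_{\mathcal A}(x)\le b$ and $\sup_jJ_{r_j}^{22}F_{\mathcal A}(x)\le b/2$;
2. $\sum_jJ_{2r_j}1_{B'_j}(x)\le b\Delta$;
3. $\mathcal S[w](x)^2+\mathcal S[\bar w](x)^2\le\Delta^3$.

The maximal ergodic theorem (Dunford & Schwartz, 1958, Section VIII.7) states that $\Pr(\sup_tt^{-1}\int_0^tT_sF\,ds>a)\le C\,\mathbf EF/a$ for $F\ge0$ and an absolute $C$. Each $J_r$ is an average of these means, so condition 1 fails with probability $\lesssim\mu/b$.

Where condition 1 holds, a point of $B'_j$ has a value of $\Psi(J_{r_j}^{22}F_{\mathcal A})$ that exceeds the value at $x$ by at least $\ln(4/3)$. On that event, the sum in condition 2 has expectation $\lesssim\sum_jr_j\mathcal E(\Psi(J_{r_j}^{22}F_{\mathcal A}))\lesssim\mu/b$, by (8) and (9). Lemma 4.2 handles condition 3. The discarded set thus has probability

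$$\lesssim\frac\mu b+\frac\mu{b^2\Delta}+\frac\mu{\Delta^3}\lesssim\Delta.$$

Fix a kept point $x$ and a time $\sigma$. By Lemma 4.3 and condition 2, the ages below $2\rho_1(y)$ contribute $\lesssim\Delta$. Hence $W_{\mathcal A}-w\lesssim\Delta$, and it remains to show that $w-W_{\mathcal A'}\lesssim\Delta$ at $(\sigma,x)$.

First, no single scale contributes much. Condition 3 gives $V_1w\le V_1\bar w\le\Delta^{3/2}+\mu\le2\Delta$. The function $E_l=V_{r_{l+1}}\bar w-V_{r_l}\bar w$ is a nonnegative contribution from ages in $[r_l/4,r_l]$, so $J_{r_l}E_l\lesssim J_{r_l}F_{\mathcal A}$. Conditions 1 and 3 then give

$$E_l(\sigma,x)\lesssim J_{r_l}F_{\mathcal A}(x)+\mathcal S[\bar w](x)\lesssim\Delta.\tag{22}$$

If $V_{r_j}w(\sigma,x)\le2\Delta$ for all $j$, then $w(\sigma,x)\le2\Delta$. Otherwise, let $j\ge1$ be the first index at which this fails, and put $r=r_j$. We split $w(\sigma,x)$ into four parts, measuring ages from the original, undelayed source points.

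*Age at most $r/4$, source point in $\mathcal A'$.* This part is at most $W_{\mathcal A'}(\sigma,x)$, because $\rho\ge\rho_0$.

*Age at most $r/4$, source point outside $\mathcal A'$.* For $0\le t\le r/4$, the process $(T_{r/4-t}V'_rw(\sigma))(X_t)$ is a martingale. It starts above $2\Delta$, is at most $w(\sigma-t,X_t)$, and has final variance at most $\Delta^3$. It therefore falls to $\Delta$ with probability at most $\Delta$. By (H), this part is at most $20\Delta$.

*Age above $r/4$, delay completed by time $\sigma-2r$.* This part is at most $T_{2r}w(\sigma-2r)(x)\le V_{2r}w(\sigma,x)\le2\Delta$.

*Age $t>r/4$, delay completed later.* For any $\rho$, we have $\Pr(t-2r<\Theta\rho\le t)\lesssim r/t$. On these ages, the weights defining $V_1\bar w,E_0,\dots,E_{j+1}$ sum to one. By (22), this part is

$$\lesssim V_1\bar w+\sum_{l\le j+1}\frac r{r_l}E_l\lesssim\Delta.\qquad\square$$

*Proof of Proposition 4.1.* Apply Lemma 4.7 repeatedly, starting from the whole source, of mass $\mu_0=\varepsilon$. If $C$ is large enough, the masses satisfy $\mu_{k+1}\le\mu_k/2$, and both the errors and the discarded probabilities sum to at most $1/4$. Since $\mathcal Z^m$ is finite, $W_{\mathcal A}\to0$ uniformly as $|\nu_{\mathcal A}|\to0$. So, with probability at least $3/4$, the function $W$ of the whole source is at most $1/4$ for all $\sigma$. By Lemma 4.2, we also have $\mathcal S[v](x)\le1/8$ with probability at least $3/4$.

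Suppose that $x$ has both properties and that $u(s,x)>4$ for some $s$. By right continuity of $u$, we have $v(\cdot,x)\ge3$ on an interval. There is thus a first index $j$ with $V_{r_j}v(\sigma,x)>1$ for some $\sigma$. By continuity, we may take $\sigma$ different from every $s_h$.

The ages of at least $r_j/2$ contribute more than $1$ to $v(\sigma,x)$. Those above $1$ contribute at most $V_1v\le\mathcal S[v]+\varepsilon\le1/4$. For $l<j$ we have $\sup_\sigma V_{r_l}v(\sigma,x)\le1$, so Chebyshev's inequality gives

$$\sum_{l\le j+3}J_{2r_l}1_{B_l}(x)\le4+4\,\mathcal S[v](x)^2.$$

By Lemma 4.3, the ages in $[r_j/2,2\rho_0(y))$ contribute at most $1/4$. Hence $W(\sigma,x)>1/2$, a contradiction. This proves the proposition, and with it Theorems 2.2 and 2.1. □

## 5. Conclusion

We have shown that the convex function in the general PAC-Bayes theorem can be chosen after seeing the data, at a cost with no dependence on the sample size or on the KL divergence. For upper bounds on Gibbs risks of at most $1/2$, the term $\ln(2\sqrt m)$ of the kl bound becomes an absolute constant, and the resulting bound is optimal up to that constant.

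Two questions remain. The first is to find a constant small enough for numerical use. The second is whether the term $d_\infty$ can be removed in the cases where it is unbounded, namely upper bounds on risks close to one and lower bounds on risks far below their empirical value.
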